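\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,setspace}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\onehalfspacing
\title{Order-optimal batch placement for weighted batch means estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted batch means estimator reproduces the lag window of a spectral variance estimator from a subset of the possible batches, at the price of a larger variance. This paper finds the order of the smallest possible increase when batches may have any positions, any real weights, and any lengths up to an eighth of the run. Consider a run of length $n$, a piecewise smooth window truncated at $b\le\sqrt n$, and $\rho n/b$ batches, with $\rho$ and $b/\rho$ large. For independent normal output with known mean, the smallest relative increase has order $\rho^{-2}$ for continuous piecewise linear windows, $\rho^{-2}\log\rho$ for all other continuous windows, and $\rho^{-1}\log^2(b/\rho)$ for windows with a jump. The factor $\log\rho$ is Roth's logarithm from discrepancy theory. Complete sets of nonoverlapping batches, with sizes in $[2,b]$ that divide $n$, cannot improve on order $\rho^{-1}$. Up to terms of order $b/n$, the upper bounds extend to stationary Markov chains under a cumulant condition, and the lower bounds extend to those that are also Gaussian with a positive spectral density.
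\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) estimate is of little use without a measure of its error. Let $\{X_t\}$ be a Harris ergodic chain with invariant distribution $F$, let $Y_t=g(X_t)\in\mathbb R^p$, and estimate $\theta=\int g\,dF$ by the average $\bar Y$ of $Y_1,\dots,Y_n$. Under standard conditions \citep{jones},
\[
\sqrt n(\bar Y-\theta)\xrightarrow{d}N_p(0,\Sigma),\qquad \Sigma=\sum_{h\in\Z}\Cov_F(Y_0,Y_h).
\]
Confidence regions and stopping rules need an estimate of $\Sigma$ \citep{vfj19}. Batch means (BM) estimators are popular because, after one pass through the output, they need only one $p\times p$ outer product per batch. Spectral variance (SV) estimators offer a choice of lag window, which controls the bias.

\citet{lf} combine the two. Apart from end effects, an SV estimator with truncation point $b$ is a weighted sum of outer products over all batches of length at most $b$ \citep{damerdji}. Their weighted BM estimator keeps only the nonoverlapping batches of each length. For the flat top window of \citet{pr95} it uses $3n/b$ batches and has $1.875$ times the SV variance. For the Tukey-Hanning window their simulations give a ratio near one, but about $n\log b$ batches are used and little time is saved. We ask how much better one can do by keeping a different set of batches.

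Earlier work computes the variance for particular choices. With the Bartlett window, the ratio is $3/2$ for nonoverlapping batches and $1$ for fully overlapping batches \citep{ms,fj}. \citet{welch} observed that partial overlap recovers most of the difference: batches of length $b$ spaced $b/\rho$ apart, with $\rho$ an integer, give $1+1/(2\rho^2)$. \citet{ss} compare such estimators as quadratic forms, and \citet{mccloud} study approximate low-rank forms of SV estimators. \citet{vf} extend the flat top calculation to lugsail combinations of two batch sizes; see \citet{fk} for a recent survey. We are not aware of a lower bound that gives the correct order over all choices of batches.

This paper gives such a bound, with matching constructions, for every piecewise smooth window. Suppose $b\le\sqrt n$, and allow $\rho n/b$ batches of length at most $n/8$, where $\rho$ and $b/\rho$ are large. For independent normal output with known mean, the least relative increase in variance has order
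\[
\frac1{\rho^2}\ \text{(piecewise linear)},\qquad
\frac{\log\rho}{\rho^2}\ \text{(curved)},\qquad
\frac{\log^2(b/\rho)}{\rho}\ \text{(discontinuous)}.
\]
Thus the Tukey-Hanning window needs only $O(n/b)$ batches to come within any fixed percentage of the SV variance. Simple truncation needs order $(n/b)\log^2b$. Theorem~\ref{thm:chain} carries the upper bounds to stationary chains under a cumulant condition, and the lower bounds to Gaussian ones with a positive spectral density, with an error of order $b/n$.

The key observation is that a batch is a point in the plane, given by its two endpoints, and the increase in variance is a squared $L^2$ discrepancy of these weighted points. For curved windows, our lower bound adapts the orthogonal function method of \citet{roth}, which is known to tolerate arbitrary weights \citep{hm}. Our construction builds on the use of badly approximable directions by \citet{davenport}, \citet{bc}, and \citet{bmps}. Here the lattice must also be periodic in time and reproduce the window exactly.

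Section~\ref{sec:cov} reviews SV and weighted BM estimators. Section~\ref{sec:main} defines general batch designs and states the results. Section~\ref{sec:ex} applies them to common windows, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Covariance matrix estimation}\label{sec:cov}

We consider lag windows $w_n(h)=w(|h|/b)$ of the following kind.

\begin{assumption}\label{ass:w}
We have $w(0)=1$ and $w=0$ on $[1,\infty)$. There are points $0=x_0<\dots<x_d=1$ such that, on each $[x_{i-1},x_i)$, $w$ agrees with a function in $C^3[x_{i-1},x_i]$.
\end{assumption}

Call $w$ \emph{piecewise linear} if it is continuous and linear on each piece, \emph{curved} if it is continuous but not piecewise linear, and \emph{discontinuous} otherwise. The SV estimator is
\[
\hat\Sigma_{sv}=\frac1n\sum_{s,t=1}^n w_n(t-s)(Y_s-\bar Y)(Y_t-\bar Y)^T .
\]
Write $(l,r]=\{l+1,\dots,r\}$ for a batch, and $V_{(l,r]}=\sum_{t\in(l,r]}(Y_t-\bar Y)$ for its centered sum. With $\Delta_2w_n(k)=w_n(k-1)-2w_n(k)+w_n(k+1)$, summation by parts gives
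\begin{equation}\label{eq:parts}
w_n(h)=\sum_{k=1}^b\Delta_2w_n(k)\,(k-|h|)_+ .
\end{equation}
The estimator of \citet{lf} represents the $k$th term using $a_k=\lfloor n/k\rfloor$ nonoverlapping batches:
\begin{equation}\label{eq:wbm}
\hat\Sigma_w=\sum_{k=1}^b\frac{\Delta_2w_n(k)}{a_k-1}\sum_{l=0}^{a_k-1}V_{(lk,lk+k]}V_{(lk,lk+k]}^T .
\end{equation}

\section{Weighted BM estimators with arbitrary batches}\label{sec:main}

To avoid end corrections we read time modulo $n$, as in \citet{pr92}, so a batch may wrap around. A \emph{design} is a finite list of batches $I_j=(l_j,l_j+k_j]$ with $1\le k_j\le n/8$, together with real weights $\lambda_j$, chosen without reference to the data. Its estimator is
\[
\hat\Sigma_K=\frac1n\sum_j\lambda_jV_{I_j}V_{I_j}^T=\frac1n\sum_{s,t=1}^nK(s,t)(Y_s-\bar Y)(Y_t-\bar Y)^T ,
\]
where $K(s,t)=\sum_j\lambda_jI(s,t\in I_j)$. The \emph{window of the design} is the average weight it gives to lag $h$, namely
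\[
v(h)=\frac1n\sum_j\lambda_j(k_j-|h|)_+ .
\]
By \eqref{eq:parts}, $v=w_n$ exactly when the batches of each length $k$ have total weight $n\Delta_2w_n(k)$. The estimator \eqref{eq:wbm} has this property once the divisor $a_k-1$ is replaced by $a_k$.

\subsection{Increase in variance}

Let $T$ be the circulant matrix with $T(s,s+h)=v(h)$ for $|h|\le n/2$. It is obtained by averaging $K$ along circular diagonals, so it is the orthogonal projection of $K$ onto the circulant matrices in the Frobenius norm $\|\cdot\|$. Define the \emph{inflation}
\[
\delta(K)=\frac{\|K-T\|^2}{\|T\|^2}=\frac{\|K\|^2}{\|T\|^2}-1 .
\]
For independent normal output centered at its true mean, the variance of a quadratic form is proportional to the squared norm of its matrix. Then $1+\delta(K)$ is exactly the variance of the design's estimator divided by that of the circular SV estimator with the same window. The benefit of averaging along diagonals is classical \citep{gr}.

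Given a constant $A$, call a design \emph{regular} if all $k_j\le b$, $\max|K(s,t)|\le A$, and $\sum_j|\lambda_j|\le An/b$. Our main result follows; it is proved in Appendices~\ref{app:pre} to~\ref{app:upper}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:w} holds. Let $\delta^*(\rho)$ be the infimum of $\delta(K)$ over designs with window $w_n$ and at most $\rho n/b$ batches. There are positive constants $c$, $C$, and $\rho_0$, depending only on $w$, such that if $b^2\le n$ and $\rho_0\le\rho\le b/\rho_0$, then
\[
c\,\phi(\rho)\le\delta^*(\rho)\le C\phi(\rho),\qquad
\phi(\rho)=\begin{cases}
\rho^{-2}&\text{if $w$ is piecewise linear,}\\
\rho^{-2}\log\rho&\text{if $w$ is curved,}\\
\rho^{-1}\log^2(b/\rho)&\text{if $w$ is discontinuous.}
\end{cases}
\]
For continuous $w$ the upper bound is achieved by a regular design with $A=C$. For discontinuous $w$ it is achieved with all $k_j\le b$ and $\max|K(s,t)|\le Cb\log b$.
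\end{theorem}

The link with discrepancy is as follows. Call $(l_j+in,\ l_j+k_j+in)$, $i\in\Z$, the \emph{corner points} of batch $j$, and give each of them weight $\lambda_j$. For integers with $0\le t-s\le n/2$, and a design with window $w_n$,
\begin{equation}\label{eq:corner}
K(s,t)=\sum_{\substack{\text{corner points }(l,r)\\ l<s,\ r\ge t}}\text{weight}(l,r),
\qquad
T(s,t)=\sum_{\substack{(l,r)\in\Z^2\\ l<s,\ r\ge t}}\Delta_2w_n(r-l).
\end{equation}
So $K-T$ is the difference of two distribution functions. For a piecewise linear window the target measure lies on a few lines, where equally spaced points approximate it well. For a curved window it fills a two-dimensional band, and this forces the logarithm.

We next relate $\delta(K)$ to dependent output with unknown mean. Fix a linear combination of the coordinates of $Y_t-\theta$ and call it $Z_t$. Let $\sigma^2$, $\hat\sigma_K^2$, and $\hat\sigma_{sv}^2$ be the corresponding scalar versions of $\Sigma$, $\hat\Sigma_K$, and $\hat\Sigma_{sv}$.

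\begin{assumption}\label{ass:z}
The process $Z_t$ is stationary with $EZ_0^4<\infty$ and $\sigma^2>0$. Its autocovariances $\gamma(h)$ and fourth cumulants $\kappa(h,i,j)=\mathrm{cum}(Z_0,Z_h,Z_i,Z_j)$ satisfy
\[
\sum_h(1+|h|)|\gamma(h)|<\infty,\qquad\sum_{h,i,j}(1+|h|+|i|+|j|)|\kappa(h,i,j)|<\infty .
\]
\end{assumption}

Both sums are finite for a stationary geometrically ergodic chain with $E|Z_0|^{4+\epsilon}<\infty$ for some $\epsilon>0$, because its strong mixing coefficients decay exponentially \citep{jones}. The next result is proved in Appendix~\ref{app:chain}.

\begin{theorem}\label{thm:chain}
Suppose Assumptions~\ref{ass:w} and~\ref{ass:z} hold, $b^2\le n$, and $b$ is sufficiently large. For a design with window $w_n$, put $\mathcal R=\Var[\hat\sigma_K^2]/\Var[\hat\sigma_{sv}^2]$. The following hold, with positive constants depending only on $w$, the process, and, in (c), $A$.
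\begin{enumerate}
\item[(a)] $|E\hat\sigma_K^2-E\hat\sigma_{sv}^2|\le C(1+\max|K(s,t)|)/n$, and $\mathcal R\le1+C\delta(K)+Cb/n$.
\item[(b)] If $Z_t$ is Gaussian with spectral density bounded away from zero, then $\mathcal R\ge1+c\,\delta(K)-Cb/n$.
\item[(c)] If the design is regular, then $|\mathcal R-1-\delta(K)|\le C/b$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a stationary normal AR(1) chain, in the range of Theorem~\ref{thm:main}, the least value of $\mathcal R-1$ therefore has order $\phi(\rho)$ whenever $\phi(\rho)$ exceeds a large multiple of $b/n$. By (a), the designs achieving this have the SV bias up to $O(1/n)$ when $w$ is continuous.
\end{remark}

\subsection{Nonoverlapping batches}

\citet{lf} suggest that a linear approximation could speed up their estimator for a curved window. This keeps complete sets of nonoverlapping batches but uses fewer sizes. The next result, proved in Appendix~\ref{app:gcd}, limits every such scheme whose sizes divide $n$.

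\begin{theorem}\label{thm:gcd}
Take $m$ sizes in $[2,n/8]$, each dividing $n$. For each size $k$, give the batches $(lk,lk+k]$, $0\le l<n/k$, a common real weight $\lambda_k\ne0$. Then
\begin{equation}\label{eq:gcd}
\|K-T\|^2=\frac n3\sum_{k,k'}\lambda_k\lambda_{k'}\frac{\gcd(k,k')^2-1}{\max(k,k')}
\qquad\text{and}\qquad
\delta(K)\ge\frac4{3\pi^2m}.
\end{equation}
\end{theorem}

If the sizes are at most $b$, each costs at least $n/b$ batches. A budget of $\rho n/b$ batches then forces $m\le\rho$, and hence $\delta(K)\ge4/(3\pi^2\rho)$. For continuous windows, free placement squares this rate, up to the logarithm.

\subsection{Strong consistency}

Regular designs, including those of Theorem~\ref{thm:main} for continuous windows, remain strongly consistent. We use the strong invariance principle assumed by \citet{lf}; \citet{vfj18} give sufficient conditions for it. The proof is in Appendix~\ref{app:sc}.

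\begin{theorem}\label{thm:sc}
Suppose $\sum_{t\le n}Y_t-n\theta-LB(n)=O(\psi(n))$ with probability 1, where $B$ is a standard $p$-dimensional Brownian motion, $LL^T=\Sigma$, and $\psi\ge1$ is nondecreasing. Suppose Assumption~\ref{ass:w} holds, $b^2\le n$, and $b^{-1}\psi(n)^2\log n\to0$. Then $\hat\Sigma_K\to\Sigma$ with probability 1 along any sequence of designs that have window $w_n$ and are regular with a fixed $A$.
\end{theorem}

\subsection{Computational time}

Using cumulative sums, a design with $N$ batches is evaluated in $O(np+Np^2)$ operations. Fix a small tolerance $\epsilon$ and let $b\le\sqrt n$ be sufficiently large. By Theorem~\ref{thm:main}, the least $N$ for which $\delta(K)\le\epsilon$ is possible has the following order.
\begin{center}
\begin{tabular}{lll}
Type&Examples&Order of $N$\\ \hline
Piecewise linear&Bartlett, flat top, lugsail Bartlett&$(n/b)\,\epsilon^{-1/2}$\\
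Curved&Tukey-Hanning, $1-x^2$&$(n/b)\,\epsilon^{-1/2}\log^{1/2}(1/\epsilon)$\\
Discontinuous&Simple truncation&$(n/b)\,\epsilon^{-1}\log^2b$
\end{tabular}
\end{center}

\section{Examples}\label{sec:ex}

\textit{Flat top}: Here $\Delta_2w_n(b)=2/b$, $\Delta_2w_n(b/2)=-2/b$, and $\|T\|^2\sim4nb/3$. Assume that $6$ divides $b$ and $2b$ divides $n$. The design of \citet{lf} has $\lambda_b=2$ and $\lambda_{b/2}=-1$. Then \eqref{eq:gcd} gives $\|K-T\|^2\sim7nb/6$, which recovers their ratio $1.875$.

Instead, at each multiple of $2b/3$, start one batch of length $b$ with weight $4/3$ and one of length $b/2$ with weight $-4/3$. The window is unchanged and there are still $3n/b$ batches. Since $\|K\|^2=\sum_{i,j}\lambda_i\lambda_j|I_i\cap I_j|^2$,
\[
\|K\|^2=\frac{3n}{2b}\cdot\frac{16}9\Big(\frac{11}9+\frac14-\frac{13}{18}\Big)b^2=2nb ,
\]
so the ratio falls to $3/2$. Spacing $b/2$ with weights $\pm1$ uses $4n/b$ batches and gives $\|K\|^2=3nb/2$, a ratio of $9/8$. By Theorem~\ref{thm:chain}(c), these are the limiting variance ratios under Assumption~\ref{ass:z} as $b\to\infty$ with $b^2\le n$.

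\textit{Tukey-Hanning}: The estimator \eqref{eq:wbm} uses about $n\log b$ batches. In the design of Lemma~\ref{lem:lattice}, the left and right endpoints are two rounded arithmetic progressions modulo $n$ with slightly different steps, so the batch length drifts slowly from $1$ to $b$. For $b=\lfloor n^{1/3}\rfloor$ and a fixed tolerance, the number of outer products falls from order $n\log n$ to order $n^{2/3}$.

\textit{Simple truncation}: Nonoverlapping batches have $\lambda_b=b$ and $\lambda_{b-1}=-(b-1)$. When both sizes divide $n$, \eqref{eq:gcd} gives $\delta(K)=b(b-1)/3$. With a constant factor more batches, Theorem~\ref{thm:main} lowers this to order $\log^2b$ and shows that it can go no lower.

\section{Discussion}\label{sec:disc}

The smoothness of a lag window determines how quickly extra batches reduce variance. Corners cost only a constant factor and curvature costs a logarithm. A jump cannot be reproduced at bounded inflation with $O(n/b)$ batches.

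Theorem~\ref{thm:main} is sharp in order only. We have not determined its constants, treated $b>\sqrt n$, or studied finite sample performance. The lower bounds for continuous windows concern weighted sums of outer products of batch sums, and do not apply to other ways of evaluating an SV estimator, such as the fast Fourier transform \citep{fk}. The lower bound for discontinuous windows uses only the rank of $K$, so it holds for every symmetric matrix of rank at most $\rho n/b$ with the given diagonal averages.

\appendix

\section{Preliminaries for Theorem~\ref{thm:main}}\label{app:pre}

The positive constants $c$ and $C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We take $\rho_0$ as large as needed, so $\rho$, $b/\rho$, and $b$ are all large. Write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For the window $w_n$ we have $\|T\|^2=n\sum_hw_n(h)^2\asymp nb$.

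\begin{lemma}\label{lem:split}
Let $\tau_i=w(x_i-)-w(x_i)$ and $b_i=\lceil bx_i\rceil$. Then
\begin{equation}\label{eq:split}
w_n(h)=\sum_{i=1}^d\tau_iI(|h|<b_i)+\sum_{k=1}^b\{u(k)+u^*(k)\}(k-|h|)_+ ,
\end{equation}
where $u^*$ has at most $2d$ nonzero terms, each at most $C/b$ in absolute value, and, with $u(k)=0$ for $k>b$,
\begin{equation}\label{eq:bv}
\sum_{k=1}^b|u(k)-u(k+1)|\le C/b^2 .
\end{equation}
If $w$ is piecewise linear, then $u=0$.
\end{lemma}

\begin{proof}
The function $w-\sum_i\tau_iI_{[0,x_i)}$ is continuous, is $C^3$ on each piece, and vanishes on $[1,\infty)$. Apply \eqref{eq:parts} to it. Assign the $k$th second difference to $u^*$ if $|k-bx_i|<1$ for some $i\ge1$, and to $u$ otherwise. The Lipschitz property bounds $u^*$. Every $u(k)$ is $O(b^{-2})$. For all but $O(1)$ values of $k$, $u(k)-u(k+1)$ is a third difference within one piece and so is $O(b^{-3})$.
\end{proof}

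\section{Proof of Theorem~\ref{thm:main}: lower bounds}\label{app:lower}

Put $N=\rho n/b$. Let $K$ be the matrix of a design with window $w_n$ and at most $N$ batches, and let $D=K-T$. The three lemmas below, divided by $\|T\|^2\asymp nb$, give the lower bounds.

\begin{lemma}
If $w$ is piecewise linear, then $\|D\|^2\ge cnb/\rho^2$.
\end{lemma}

\begin{proof}
Choose $[x,x']\subset(0,1)$ on which $w$ has constant slope $a\ne0$, and let $m=\lfloor b/(4\rho)\rfloor\ge2$. The set $\{1,\dots,n\}$ contains $\lfloor n/m\rfloor\ge2N$ disjoint intervals $J$ of $m$ integers. At least half of them contain no right endpoint of a batch, modulo $n$.

For such a $J$, at least $cb$ integers $s$ satisfy $t-s\in[xb,x'b]$ for all $t\in J$. By \eqref{eq:corner}, $K(s,\cdot)$ is constant on $J$, while $T(s,\cdot)$ has slope $a/b$. Hence $\sum_{t\in J}D(s,t)^2\ge a^2m(m^2-1)/(12b^2)$. Summing over $s$ and $J$ gives $\|D\|^2\ge cnm^2/b\ge cnb/\rho^2$.
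\end{proof}

\begin{lemma}
If $w$ is curved, then $\|D\|^2\ge cnb\rho^{-2}\log\rho$.
\end{lemma}

\begin{proof}
Choose $[x,x']$ in the interior of one piece, such that $w''$ has constant sign and $|w''|\ge a>0$ there. Choose integers $\nu$ and $e$ with
\[
\frac{(x'-x)b}8<2^\nu\le\frac{(x'-x)b}4,\qquad\frac{2^\nu b}{8\rho}<2^e\le\frac{2^\nu b}{4\rho}.
\]
Then $2^e\asymp b^2/\rho$, $e\ge\nu+1$, and $2\nu-e+1\ge c\log\rho$. Let $h_0=\lceil xb\rceil+2^\nu$ and consider the squares
\[
(j2^\nu,(j+1)2^\nu]\times(h_0+j2^\nu,h_0+(j+1)2^\nu],\qquad0\le j<\lfloor n/2^\nu\rfloor .
\]
Their points $(s,t)$ satisfy $1\le s\le n$ and $t-s\in[xb,x'b]$. These points therefore index distinct entries of $D$, and at most $N$ of them are corner points.

For each $i$ with $e-\nu\le i\le\nu$, tile the squares by rectangles of size $2^i\times2^{e-i}$. Both sides are at least $2$. There are at least $n2^{\nu-1-e}\ge2N$ rectangles, so at least $N$ contain no corner point. For such an empty rectangle $I\times J$, let $\chi(s,t)=\chi_I(s)\chi_J(t)$, where $\chi_I$ is $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. These Haar functions, over all $i$, are mutually orthogonal, and $\|\chi\|^2=2^e$.

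Every corner point $(l,r)$ has $l\notin I$ or $r\notin J$. So one factor of the indicator $I(l<s)I(t\le r)$ is constant on the rectangle, and \eqref{eq:corner} gives $\langle K,\chi\rangle=0$, whatever the weights. On the other hand, with $y=|I|/2$ and $z=|J|/2$, $\langle T,\chi\rangle$ is a sum of $yz=2^e/4$ terms of the form
\[
w_n(h)-w_n(h-y)-w_n(h+z)+w_n(h-y+z)=-\frac1{b^2}\int_0^y\!\!\int_0^zw''\Big(\frac{h-y'+z'}b\Big)dz'\,dy' .
\]
These terms have the same sign, so $|\langle D,\chi\rangle|\ge a4^e/(16b^2)$. Bessel's inequality gives
\[
\|D\|^2\ge(2\nu-e+1)\,N\,\frac{a^28^e}{256b^4}\ge c\log\rho\cdot\frac{\rho n}b\cdot\frac{b^2}{\rho^3}.\qedhere
\]
\end{proof}

The last case compares trace and Frobenius norms, an idea also used for unbiased low-rank approximation \citep{benzing}.

\begin{lemma}
If $w$ is discontinuous, then $\|D\|^2\ge cnb\rho^{-1}\log^2(b/\rho)$.
\end{lemma}

\begin{proof}
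In the unitary Fourier basis, $T$ is diagonal with entries $W_j=\sum_hw_n(h)\cos(h\omega_j)$, where $\omega_j=2\pi j/n$. In this basis $K$ is Hermitian, has rank at most $N$, and has the same diagonal. Its off-diagonal part has norm $\|D\|$.

Take the principal submatrix indexed by $\mathcal J=\{j:N\le j\le n/4\}$. The sum of its absolute diagonal entries is at most the sum of its absolute eigenvalues, which is at most $\sqrt N$ times its Frobenius norm. Therefore
\begin{equation}\label{eq:rank}
\|D\|^2\ge\frac1N\Big(\sum_{\mathcal J}|W_j|\Big)^2-\sum_{\mathcal J}W_j^2 .
\end{equation}
By Lemma~\ref{lem:split} and the formulas for the Dirichlet and Fej\'er kernels,
\[
W_j=\sum_i\tau_i\frac{\sin\{(b_i-\frac12)\omega_j\}}{\sin(\omega_j/2)}+O\Big(\frac{n^2}{bj^2}\Big),\qquad j\in\mathcal J .
\]
Since $j\ge N\ge n/b$, this gives $|W_j|\le Cn/j$ and so $\sum_{\mathcal J}W_j^2\le Cn^2/N$. The remainders sum to $O(n^2/(bN))=O(n)$.

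Fix $i_0$ with $\tau_{i_0}\ne0$. Multiply $W_j$ by $2\sin\{(b_{i_0}-\frac12)\omega_j\}$ and convert the products of sines to cosines. This gives the term $\tau_{i_0}/\sin(\omega_j/2)$ and a bounded number of terms proportional to $\cos(h\omega_j)/\sin(\omega_j/2)$, with $cb\le|h|\le2b$. The partial sums over $j$ of $\cos(h\omega_j)$ are $O(n/b)$. On $\mathcal J$, the factor $1/\sin(\omega_j/2)$ is decreasing and $O(n/N)$. By Abel summation, each oscillating term sums to $O(n^2/(bN))=O(n)$. Hence
\[
2\sum_{\mathcal J}|W_j|\ge|\tau_{i_0}|\sum_{\mathcal J}\frac n{\pi j}-Cn\ge cn\log(b/\rho)-Cn .
\]
As $b/\rho$ is large, \eqref{eq:rank} yields $\|D\|^2\ge c(n^2/N)\log^2(b/\rho)$. Finally, $n^2/N=nb/\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: upper bounds}\label{app:upper}

When designs are merged, their windows and their matrices $K$ and $T$ add. It is therefore enough to treat each part of \eqref{eq:split} separately. In each lemma, $T$ is the circulant for the design being built. We assume $b^2\le n$, $2\le\rho\le b/2$, and $b$ large.

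\begin{lemma}\label{lem:one}
If $1\le k\le b$ and $|a|\le C/b$, there is a regular design with window $a(k-|h|)_+$, at most $2\rho n/b$ batches, and $\|K-T\|^2\le Cnb/\rho^2$.
\end{lemma}

\begin{proof}
Let $M=\lceil\rho n/b\rceil$. Use the batches of length $k$ with left endpoints $\lfloor jn/M\rfloor$, $0\le j<M$, each with weight $an/M$. For $0\le h=t-s<k$, $K(s,t)$ is $an/M$ times the number of integers $j$ with $t-k\le jn/M<s$. This number is within one of $(k-h)M/n$. Thus $|K-T|\le C/\rho$ on at most $2nb$ entries, and both matrices vanish elsewhere. Regularity follows, since $|T|\le C$ and $\sum_j|\lambda_j|=n|a|$.
\end{proof}

For the curved part we need a lattice point estimate in the style of \citet{davenport} and \citet{bc}. We prove it because one of our three directions is rational. Let $q<q'$ be consecutive Fibonacci numbers with $q\ge2$. They are coprime, $3/2\le q'/q\le5/3$, and $|q'/q-\varphi|\le q^{-2}$, where $\varphi$ is the golden ratio.

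\begin{lemma}\label{lem:triangle}
Let $\Delta$ be a triangle of diameter at most $R$, where $2\le R\le q$, whose sides are parallel to $(\alpha,1)$ for $\alpha\in\{\sqrt2,-\sqrt2,q'/q\}$. If $z$ is uniform on $[0,1)^2$, then
\[
E\big[\#\{\Delta\cap(\Z^2+z)\}-\mathrm{area}(\Delta)\big]^2\le C\log R
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By Parseval's identity, the left side is $\sum_{\xi\in\Z^2\setminus\{0\}}|\hat I_\Delta(\xi)|^2$. Put $\ell_\alpha(\xi)=\alpha\xi_1+\xi_2$. The divergence theorem gives
\[
|\hat I_\Delta(\xi)|\le\frac C{|\xi|}\sum_\alpha\min\{R,|\ell_\alpha(\xi)|^{-1}\}.
\]
We claim that $|\ell_\alpha(\xi)|\ge c/|\xi|$ whenever $\xi\in\Z^2$ and $\ell_\alpha(\xi)\ne0$. For $\alpha=\pm\sqrt2$, and also for $\alpha=\varphi$, this holds because the product of $\ell_\alpha(\xi)$ and its algebraic conjugate is a nonzero integer. For $\alpha=q'/q$ and $|\xi|\le c_1q$ with $c_1$ small, it follows from the case of $\varphi$. For $|\xi|>c_1q$ it follows from $|\ell_\alpha(\xi)|\ge1/q$.

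Consider the values of $\ell_\alpha$ on the integer points with $|\xi|\le X$. By the claim, distinct values are at least $c/X$ apart. For irrational $\alpha$, each value occurs once. For $\alpha=q'/q$, the values lie in $q^{-1}\Z$ and each occurs at most $1+2X/q$ times, since $\ell_\alpha$ vanishes only at multiples of $(q,-q')$.

If $X\le R$, no nonzero $\xi$ has value $0$, and multiplicities are at most $3$. If $X>R$, an interval of length $1/R$ contains at most $CX/R$ values, counted with multiplicity. In the rational case with $X>q$, this last bound comes from $(3X/q)(1+q/R)\le6X/R$. Consequently
\[
\sum_{0<|\xi|\le X}\min\{R,|\ell_\alpha(\xi)|^{-1}\}^2\le C\min(X^2,RX).
\]
The shell $X/2<|\xi|\le X$ thus contributes at most $C\min(1,R/X)$ to the Parseval sum. Add these over $X=1,2,4,\dots$.
\end{proof}

\begin{lemma}\label{lem:lattice}
If $u$ satisfies \eqref{eq:bv}, there is a regular design with window $\sum_ku(k)(k-|h|)_+$, at most $C\rho n/b$ batches, and $\|K-T\|^2\le Cnb\rho^{-2}\log\rho$.
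\end{lemma}

\begin{proof}
\emph{Construction.} Define a linear map $\Psi$ and a number $\eta$ by
\[
\Psi(x,y)=\Big(n\,\frac{x+\sqrt2y}{q'+\sqrt2q},\ n\,\frac{x-\sqrt2y}{q'-\sqrt2q}\Big),\qquad\eta=\frac{2\sqrt2\,n}{q'^2-2q^2}.
\]
Take the first Fibonacci pair for which $\eta\le b^2/(\rho n)$. Since $q'\pm\sqrt2q\asymp q$,
\begin{equation}\label{eq:scales}
n\eta\asymp b^2/\rho,\qquad\eta\le1/\rho,\qquad q\asymp\sqrt\rho\,n/b,\qquad\|\Psi^{-1}\|\le C\sqrt\rho/b .
\end{equation}
Direct calculation gives $\Psi(q',q)=(n,n)$ and $|\det\Psi|=n\eta$. It also shows that $(l,r)=\Psi(x,y)$ satisfies $r-l=\eta(qx-q'y)$.

Let $\Lambda=\Psi(\Z^2+z)$, with $z$ uniform on $[0,1)^2$. This set is invariant under translation by $(n,n)$. As $q$ and $q'$ are coprime, $r-l$ maps the classes of $\Lambda$ modulo $(n,n)$ bijectively onto an arithmetic progression with step $\eta$. For $1\le k\le b$, let $N_k$ be the number of classes with $\lceil r-l\rceil=k$, so that $|N_k-1/\eta|\le1$. For each such class, use the batch $(\lfloor l\rfloor,\lfloor l\rfloor+k]$ with weight
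\begin{equation}\label{eq:weights}
nu(k)/N_k=n\eta\,u(k)\{1+O(\eta)\}.
\end{equation}
For every $z$, this design has exactly the required window and at most $b/\eta+1\le C\rho n/b$ batches. Since $|u(k)|\le C/b^2$, each weight is $O(1/\rho)$ and $\sum_j|\lambda_j|\le Cn/b$.

\emph{Rounding.} Two distinct points of $\Lambda$ differ by $\Psi(x,y)$ for a nonzero integer vector $(x,y)$. The product of the two coordinates of this difference has absolute value $n\eta|x^2-2y^2|/(2\sqrt2)>n\eta/3$. Hence an axis-parallel rectangle of area $a$ contains at most $C(1+a\rho/b^2)$ points of $\Lambda$.

Fix integers with $0\le h=t-s<b$. By \eqref{eq:corner}, $K(s,t)$ is the total weight of the points of $\Lambda$ with
\[
0<r-l\le b,\qquad l<s,\qquad\lfloor l\rfloor+\lceil r-l\rceil\ge t .
\]
These points lie in a square of side $b+1$, so there are $O(\rho)$ of them. This proves regularity. The last condition agrees with $r\ge t$ unless $|r-t|<1$. The exceptions lie in a rectangle of area $2(b+1)$, so there are $O(1)$ of them. Dropping the factor $1+O(\eta)$ in \eqref{eq:weights} changes the total by $O(\eta)=O(1/\rho)$. Therefore
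\begin{equation}\label{eq:round}
K(s,t)=n\eta\sum_{(l,r)\in\Lambda}f(l,r)+O(1/\rho),\qquad f(l,r)=u(\lceil r-l\rceil)\,I(l<s,\ r\ge t).
\end{equation}
Moreover,
\begin{equation}\label{eq:int}
\iint f=\sum_{k>h}(k-h-\tfrac12)u(k)=T(s,t)+O(1/b).
\end{equation}

\emph{Discrepancy.} We have $f=\sum_{k=1}^b\{u(k)-u(k+1)\}I_{\Delta_k}$, where $\Delta_k=\{l<s,\ r\ge t,\ r-l\le k\}$. Each nonempty $\Psi^{-1}\Delta_k$ is a triangle with the side directions of Lemma~\ref{lem:triangle}. By \eqref{eq:scales}, its diameter is at most $R=C\sqrt\rho$, and $R\le q$ because $n/b\ge b$ is large. Minkowski's inequality, Lemma~\ref{lem:triangle}, and \eqref{eq:bv} give
\[
\Big\{E\Big(n\eta\sum_\Lambda f-\iint f\Big)^2\Big\}^{1/2}\le n\eta\cdot\frac C{b^2}\sqrt{\log R}\le\frac{C\sqrt{\log\rho}}\rho .
\]
With \eqref{eq:round} and \eqref{eq:int}, this gives $E\{K(s,t)-T(s,t)\}^2\le C\rho^{-2}\log\rho$. Both matrices are symmetric and vanish at circular distances of $b$ or more. So $E\|K-T\|^2\le Cnb\rho^{-2}\log\rho$, and some shift $z$ gives the required design.
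\end{proof}

By Markov's inequality, at least nine tenths of all shifts $z$ satisfy the bound with $10C$ in place of $C$, so in practice the shift can be drawn at random.

\begin{lemma}\label{lem:jump}
If $b/\rho\le k\le b$, there is a design with window $I(|h|<k)$ and at most $8\rho n/b$ batches, all of length at most $b$, such that $\|K-T\|^2\le Cnb\rho^{-1}\log^2(b/\rho)$ and $\max|K(s,t)|\le Cb\log b$.
\end{lemma}

\begin{proof}
Let $\nu=\lfloor\log_2(b/\rho)\rfloor\ge1$. For $1\le m\le k$, define the ramp
\[
v_m(h)=\{(k-|h|)_+-(k-m-|h|)_+\}/m .
\]
The target window is $v_1=v_{2^\nu}+\sum_m(v_m-v_{2m})$, where $m=1,2,4,\dots,2^{\nu-1}$. Any empty batch below is omitted.

\emph{The widest ramp.} Put $m=2^\nu$, $M_0=\lfloor n/m\rfloor$, and $\beta=n/(mM_0)\le2$. For $0\le i<M_0$, use $(im,im+k]$ with weight $\beta$ and $(im+m,im+k]$ with weight $-\beta$. These $2M_0\le4\rho n/b$ batches have window $v_m$.

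For $1\le s\le n$ and $0\le t-s\le n/2$, their matrix equals $\beta I(t\le im+k)$ if $s\in(im,im+m]$ with $i<M_0$, and equals $0$ if $s>mM_0$. It differs from the circulant $\beta I(t-s<k)$ at no more than $nm+mk$ of these pairs. Since $T$ is the nearest circulant, this part has $\|K-T\|^2\le Cnm\le Cnb/\rho$.

\emph{The corrections.} Put $M=\lfloor\rho n/(b\nu)\rfloor\ge1$. The points $l=\lfloor in/M\rfloor$, $0\le i<M$, are at least $2^\nu$ apart on the circle. For each such $l$ and each $m=1,2,4,\dots,2^{\nu-1}$, use
\[
(l,l+k],\qquad(l+m,l+k],\qquad(l,l+k-m],\qquad(l+m,l+k-m]
\]
with weights $n/(2mM)$ times $1,-1,-1,1$. This takes at most $4M\nu\le4\rho n/b$ batches.

The batches for a given $m$ have window $v_m-v_{2m}$. By \eqref{eq:corner}, their matrix $K_m$ equals $n/(2mM)$ on the $M$ disjoint squares $(l,l+m]\times(l+k-m,l+k]$ and their transposes, and is zero elsewhere. Hence $0\le\langle K_m,K_{m'}\rangle\le n^2m/(2Mm')$ for $m\le m'$. Summing the geometric series,
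\[
\Big\|\sum_mK_m\Big\|^2\le\frac{3\nu n^2}{2M}\le\frac{3nb\nu^2}\rho .
\]
Subtracting the projection onto the circulants can only reduce this norm. Finally, the entries of the merged design are at most $2+n/M\le Cb\log b$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:one} to each nonzero term of $u^*$. Apply Lemma~\ref{lem:lattice} to $u$ if $u\ne0$, and Lemma~\ref{lem:jump} to each jump, noting that $b_i\ge b/\rho$ once $\rho\ge1/x_1$. The merged design has window $w_n$ and at most $C_1\rho n/b$ batches, where $C_1$ depends only on $w$. By the triangle inequality, it has $\delta(K)\le C\phi(\rho)$. Running the construction with $\rho/C_1$ in place of $\rho$ meets the budget and changes $\phi$ by a bounded factor. \qed

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Extend $n\times n$ matrices by zero to $\Z^2$, and let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote entrywise norms. For symmetric $P$ and $P'$, put $Q(P)=\sum P(s,t)Z_sZ_t$ and $\mathcal V(P,P')=\Cov(Q(P),Q(P'))$. Expanding fourth moments gives
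\begin{equation}\label{eq:cov}
\mathcal V(P,P')=\sum_{i,j}\sum_{s,t}G_{t-s}(i,j)\,P(s+i,t+j)\,P'(s,t),
\end{equation}
where $G_h(i,j)=2\gamma(i)\gamma(j)+\kappa(h,i,h+j)$. By Assumption~\ref{ass:z}, the function $\bar G(i,j)=\sup_h|G_h(i,j)|$ satisfies $\sum(1+|i|+|j|)\bar G(i,j)<\infty$. In particular,
\begin{equation}\label{eq:bounded}
|\mathcal V(P,P')|\le C\min\{\|P\|\|P'\|,\ \|P\|_\infty\|P'\|_1\}.
\end{equation}
Let $H=I_n-\mathbf1\mathbf1^T/n$ and write $\tilde P=HPH$. This operation increases none of the three norms by more than a factor of $4$. Let $S(s,t)=w_n(t-s)$ for $1\le s,t\le n$. Then $n\hat\sigma_K^2=Q(\tilde K)$ and $n\hat\sigma_{sv}^2=Q(\tilde S)$. The matrix $U=T-S$ has bounded entries, at most $b^2$ of them nonzero.

\emph{Part (c).} Let $P$ be either $S$ or the matrix of a regular design. Its entries are bounded, with at most $2b$ nonzero in each row. Also
\[
\|P(\cdot+i,\cdot+j)-P\|_1\le Cn(|i|+|j|).
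\]
For $S$ this holds because $w$ has bounded variation. For a design it holds because a batch with weight $\lambda$ contributes at most $4b|\lambda|(|i|+|j|)$. The $\gamma$ terms of \eqref{eq:cov} therefore contribute $2\sigma^4\|P\|^2+O(n)$ to $\mathcal V(P,P)$, and the cumulant terms contribute $O(n)$.

The entries of $\tilde P-P$ are $O(b/n)$ and $\|P\|_1=O(nb)$. By \eqref{eq:bounded}, centering changes the variance by $O(b^2)=O(n)$. Since $\|S\|^2=\|T\|^2+O(b^2)$, we obtain
\begin{equation}\label{eq:sv}
\mathcal V(\tilde S,\tilde S)=2\sigma^4\|T\|^2+O(n)\asymp nb .
\end{equation}
For a regular design we likewise obtain $\mathcal V(\tilde K,\tilde K)=2\sigma^4\|K\|^2+O(n)$, with $\|K\|^2=O(nb)$. This proves (c).

\emph{Variance bounds in (a) and (b).} Now take any design with window $w_n$, and let $D=K-T$. Since $H$ is circulant, $\tilde D$ is orthogonal to all circulants.

For fixed $(i,j)$, consider the $n\times n$ matrix with entries $G_{t-s}(i,j)S(s+i,t+j)$. Compare it with the circulant obtained by periodizing the function $h\mapsto G_h(i,j)w_n(h+j-i)$. This function is supported on fewer than $2b$ consecutive lags, all with $|h|\le b+|i|+|j|$. The two matrices therefore differ in at most $Cb(b+|i|+|j|)$ entries, each by at most $C\bar G(i,j)$. Summing over $(i,j)$ in \eqref{eq:cov} gives $|\mathcal V(S,\tilde D)|\le Cb\|D\|$.

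We also have $\|\tilde S-S\|\le Cb$, $\|\tilde U\|\le Cb$, and, by \eqref{eq:bounded}, $|\mathcal V(\tilde S,\tilde U)|\le Cb^2$. Expanding $\tilde K=\tilde S+\tilde D+\tilde U$ gives
\begin{equation}\label{eq:expand}
\mathcal V(\tilde K,\tilde K)-\mathcal V(\tilde S,\tilde S)=\mathcal V(\tilde D,\tilde D)+O(b\|D\|+b^2).
\end{equation}
By \eqref{eq:bounded}, $\mathcal V(\tilde D,\tilde D)\le C\|D\|^2$.

Let $\Gamma$ be the covariance matrix of $(Z_1,\dots,Z_n)$. In case (b) its eigenvalues are bounded below, so $\mathcal V(\tilde D,\tilde D)=2\|\Gamma^{1/2}\tilde D\Gamma^{1/2}\|^2\ge c\|\tilde D\|^2$. Each row of $D$ has at most $n/4$ nonzero entries, and hence
\[
\|\tilde D\|^2\ge\|D\|^2-2|D\mathbf1|^2/n\ge\|D\|^2/2 .
\]
Use $b\|D\|\le\epsilon\|D\|^2+b^2/\epsilon$ in \eqref{eq:expand}, with $\epsilon$ small, and divide by \eqref{eq:sv}. Both variance bounds follow.

\emph{Bias bound in (a).} We have $n(E\hat\sigma_K^2-E\hat\sigma_{sv}^2)=\langle\Gamma,\tilde D\rangle+\langle\tilde\Gamma,U\rangle$. The matrix $\Gamma$ is within $\sum|h||\gamma(h)|$ of a circulant in $\|\cdot\|_1$, so the first term is $O(\|D\|_\infty)$. The entries of $\tilde\Gamma-\Gamma$ are $O(1/n)$, and $|\langle\Gamma,U\rangle|\le Cb\sum_{h>n-b}|\gamma(h)|=O(1)$. So the second term is $O(1+b^2/n)=O(1)$. \qed

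\section{Proof of Theorem~\ref{thm:gcd}}\label{app:gcd}

Let $P_k$ be the matrix of the batches of size $k$ with unit weights. Let $T_k$ be its circulant, which has window $(1-|h|/k)_+$. Take $k\le k'$ and put $e=\gcd(k,k')$.

The inner product $\langle P_k,P_{k'}\rangle$ is the sum of the squared overlaps between batches of the two sizes. A batch of size $k$ is cut by at most one multiple of $k'$. A cut at offset $j$ lowers its contribution from $k^2$ to $k^2-2j(k-j)$. The $n/k'$ offsets are equally distributed over the multiples of $e$ in $[0,k)$, where $2j(k-j)$ has average $(k^2-e^2)/3$. This gives the first formula below, and direct summation gives the second:
\[
\langle P_k,P_{k'}\rangle=nk-\frac{n(k^2-e^2)}{3k'},\qquad\langle T_k,T_{k'}\rangle=nk-\frac{n(k^2-1)}{3k'} .
\]
Their difference is $\langle P_k-T_k,P_{k'}-T_{k'}\rangle$, which proves the identity in \eqref{eq:gcd}.

Set $\lambda_k=0$ for unused sizes. We use the classical factorization of a gcd matrix through Jordan's totient $J_2$. It satisfies $e^2-1=\sum_{j\mid e,\,j\ge2}J_2(j)$ and $J_2(j)\ge6j^2/\pi^2$. Since $1/\max(k,k')=\int_{\max(k,k')}^\infty x^{-2}dx$,
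\[
\|K-T\|^2=\frac n3\sum_{j\ge2}J_2(j)\int_0^\infty\Big(\sum_{k\le x,\ j\mid k}\lambda_k\Big)^2\frac{dx}{x^2}\ge\frac n{\pi^2}\sum_{j\ge2}j\lambda_j^2 .
\]
For the inequality we kept only $j\le x<2j$, where the inner sum equals $\lambda_j$. Finally, $\|T_k\|^2\le3nk/4$ for $k\ge2$, so the Cauchy-Schwarz inequality gives $\|T\|^2\le(3mn/4)\sum_kk\lambda_k^2$. \qed

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

We follow the Brownian approximation method of \citet{damerdji}. Let $V_I^B$ and $\hat\Sigma_K^B$ be computed from the increments $B(t)-B(t-1)$ in place of $Y_t$. A batch is a union of at most two ordinary intervals, so almost surely $V_I=LV_I^B+O(\psi(n))$ uniformly in $I$. There are at most $nb$ batches of length at most $b$. Normal tail bounds and the Borel-Cantelli lemma give $\max_I|V_I^B|=O(\sqrt{b\log n})$ almost surely. By regularity,
\[
\hat\Sigma_K-L\hat\Sigma_K^BL^T=O\big(b^{-1}\{\psi(n)^2+\psi(n)\sqrt{b\log n}\}\big)\to0 .
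\]
Next, $E\hat\Sigma_K^B=n^{-1}\mathrm{tr}(HKH)I_p=\{1-n^{-1}\sum_hw_n(h)\}I_p\to I_p$. Each entry of $\hat\Sigma_K^B$ is a Gaussian quadratic form with variance at most $2\|K\|^2/n^2=O(b/n)=O(n^{-1/2})$. By Gaussian hypercontractivity, its sixth central moment is $O(n^{-3/2})$, which is summable. Hence $\hat\Sigma_K^B\to I_p$ almost surely. \qed

\begin{thebibliography}{99}
\bibitem[Beck and Chen(1997)]{bc} Beck, J. and Chen, W. W. L. (1997). Irregularities of point distribution relative to convex polygons III. \emph{J. London Math. Soc.}, 56:222--230.
\bibitem[Benzing et~al.(2019)]{benzing} Benzing, F., Gauy, M. M., Mujika, A., Martinsson, A., and Steger, A. (2019). Optimal Kronecker-sum approximation of real time recurrent learning. In \emph{Proc. 36th International Conference on Machine Learning}.
\bibitem[Bilyk et~al.(2011)]{bmps} Bilyk, D., Ma, X., Pipher, J., and Spencer, C. (2011). Directional discrepancy in two dimensions. \emph{Bull. London Math. Soc.}, 43:1151--1166.
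\bibitem[Damerdji(1991)]{damerdji} Damerdji, H. (1991). Strong consistency and other properties of the spectral variance estimator. \emph{Management Science}, 37:1424--1440.
\bibitem[Davenport(1956)]{davenport} Davenport, H. (1956). Note on irregularities of distribution. \emph{Mathematika}, 3:131--135.
\bibitem[Flegal and Jones(2010)]{fj} Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.}, 38:1034--1070.
\bibitem[Flegal and Kurtz-Garcia(2024)]{fk} Flegal, J. M. and Kurtz-Garcia, R. P. (2024). Implementing MCMC: Multivariate estimation with confidence. arXiv:2408.15396.
\bibitem[Grenander and Rosenblatt(1957)]{gr} Grenander, U. and Rosenblatt, M. (1957). \emph{Statistical Analysis of Stationary Time Series}. Wiley.
\bibitem[Hinrichs and Markhasin(2011)]{hm} Hinrichs, A. and Markhasin, L. (2011). On lower bounds for the $L_2$-discrepancy. \emph{J. Complexity}, 27:127--132.
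\bibitem[Jones(2004)]{jones} Jones, G. L. (2004). On the Markov chain central limit theorem. \emph{Probab. Surv.}, 1:299--320.
\bibitem[Liu and Flegal(2018)]{lf} Liu, Y. and Flegal, J. M. (2018). Weighted batch means estimators in Markov chain Monte Carlo. \emph{Electron. J. Stat.}, 12:3397--3442. arXiv:1805.08283.
\bibitem[McCloud et~al.(1999)]{mccloud} McCloud, M. L., Scharf, L. L., and Mullis, C. T. (1999). Lag-windowing and multiple-data-windowing are roughly equivalent for smooth spectrum estimation. \emph{IEEE Trans. Signal Process.}, 47:839--843.
\bibitem[Meketon and Schmeiser(1984)]{ms} Meketon, M. S. and Schmeiser, B. (1984). Overlapping batch means: Something for nothing? In \emph{Proc. 1984 Winter Simulation Conference}.
\bibitem[Politis and Romano(1992)]{pr92} Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In \emph{Exploring the Limits of Bootstrap}. Wiley.
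\bibitem[Politis and Romano(1995)]{pr95} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{J. Time Series Anal.}, 16:67--103.
\bibitem[Roth(1954)]{roth} Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika}, 1:73--79.
\bibitem[Song and Schmeiser(1993)]{ss} Song, W. T. and Schmeiser, B. W. (1993). Variance of the sample mean: Properties and graphs of quadratic-form estimators. \emph{Oper. Res.}, 41:501--517.
\bibitem[Vats and Flegal(2022)]{vf} Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. \emph{Biometrika}, 109:735--750.
\bibitem[Vats et~al.(2018)]{vfj18} Vats, D., Flegal, J. M., and Jones, G. L. (2018). Strong consistency of multivariate spectral variance estimators in Markov chain Monte Carlo. \emph{Bernoulli}, 24:1860--1909.
\bibitem[Vats et~al.(2019)]{vfj19} Vats, D., Flegal, J. M., and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika}, 106:321--337.
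\bibitem[Welch(1987)]{welch} Welch, P. D. (1987). On the relationship between batch means, overlapping batch means and spectral estimation. In \emph{Proc. 1987 Winter Simulation Conference}.
\end{thebibliography}
\end{document}
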